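# A short convergence proof for the nonsmooth Riemannian Newton method

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many problems in optimization and control reduce to finding a zero of a vector field which is Lipschitz continuous but not differentiable. Newton's method still applies if the derivative is replaced by an element of Clarke's generalized Jacobian [1]. Qi and Sun [6] proved that this iteration converges locally superlinearly to a regular zero of a semismooth map on Euclidean space. Semismoothness, which goes back to Mifflin [4], requires certain sequences of generalized derivatives to converge.

Lageman, Helmke and Manton [2] carried the method over to a vector field $X$ on a Riemannian manifold, with the update

$$x\mapsto \exp_x(-A^{-1}X(x)),$$

where $A$ is a generalized covariant derivative of $X$ at $x$. Their main result, [2, Theorem 5], is local superlinear convergence to a regular zero $x^*$ of a semismooth field. Its proof is a sketch. It rests on a bound for $A^{-1}$ and on a residual estimate, which at the zero reads

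$$\|X(x)+A\exp_x^{-1}(x^*)\|=o(\operatorname{dist}(x,x^*)). \tag{1}$$

Neither is proved there.

The closest later work is by de Oliveira and Ferreira [5]. They give a detailed analysis, but build (1) into their notion of semismoothness; see also [9]. Weigl and Schiela [8] likewise assume a residual estimate, formulated in charts. To obtain the theorem of [2] along these lines, one must first derive (1). The Euclidean model [6] does this in stages: it constructs directional derivatives by Clarke's mean value theorem, compares them with the generalized Jacobian, and uses their uniformity in the direction (cf. [7]). On a manifold, one then converts (1) into a distance estimate by bounding how fast geodesics spread.

We give a complete proof which replaces this chain by one compactness argument in normal coordinates. It needs no directional derivatives, no mean value theorem for generalized Jacobians, no inverse exponential map at the iterates, and no estimates for parallel transport or the spreading of geodesics. The field is assumed to be locally Lipschitz, and regular and semismooth at $x^*$ in the sense of [2]. Semismoothness at other points is not needed. The Kantorovich-type statement of [2] is not considered here.

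Several ingredients are borrowed. Moving a segment off the nondifferentiability set by Fubini's theorem is Clarke's device [1, Section 2.6], and the first step of our proof is the standard upper semicontinuity argument [1, 5]. That the limit in the definition of semismoothness is independent of the sequence underlies [4, 6]. For smooth problems, Manton [3] treats Newton methods on manifolds as perturbed Euclidean iterations in a chart. Our contribution is the short way of combining these ideas.

## 2 Generalized covariant derivatives in normal coordinates

Throughout, $M$ is a smooth, complete Riemannian manifold of dimension $n$, with distance $\operatorname{dist}$, exponential map $\exp$ and Levi-Civita connection $\nabla$. A vector field $X$ is **locally Lipschitz** if its components in local charts are locally Lipschitz functions. This is the property that [2] states and uses. The inequality displayed there as a definition is only a pointwise bound, and Section 4.2 shows that the theorem would be false with that bound alone.

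By Rademacher's theorem, a locally Lipschitz field is differentiable outside a set $\Omega$ of measure zero. At each $y\notin\Omega$ it has a covariant derivative $\nabla X(y)\colon T_yM\to T_yM$. The next three definitions are those of [2]. Limits are taken in $TM$ or in its endomorphism bundle, so in a chart they are limits of components.

**Definition 1.** *The* **generalized covariant derivative** *of a locally Lipschitz field $X$ at $x$ is the convex hull*

$$\partial X(x)=\operatorname{co}\Big\{\lim_{k\to\infty}\nabla X(y_k)\ \Big|\ y_k\notin\Omega,\ y_k\to x,\ \text{the limit exists}\Big\}.$$

Constant sequences show that $\nabla X(y)\in\partial X(y)$ for $y\notin\Omega$.

**Definition 2.** *The field $X$ is* **regular** *at $x$ if every element of $\partial X(x)$ is invertible.*

**Definition 3.** *The field $X$ is* **semismooth** *at $x$ if the sequence $A_k(\tau_kw_k)$ converges whenever $t_k>0$, $t_k\to0$, $w_k\to w$ in $T_xM$ and $A_k\in\partial X(\exp_x(t_kw_k))$. Here $\tau_k$ is parallel transport along $s\mapsto\exp_x(st_kw_k)$, $0\le s\le1$.*

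Now let $X(x^*)=0$, and take normal coordinates on a small ball centred at $x^*$. We identify points and tangent vectors with elements of $\mathbb R^n$, and endomorphisms with matrices. With $|\cdot|$ the Euclidean norm,

$$x^*=0,\qquad \exp_0(v)=v,\qquad \operatorname{dist}(x,x^*)=|x|.$$

The geometry enters through three observations.

First, the velocity of the geodesic $s\mapsto st_kw_k$ is parallel and has constant components. Thus $\tau_kw_k=w_k$, and semismoothness at $x^*$ says that

$$A_kw_k\ \text{ converges whenever }\ t_k>0,\ t_k\to0,\ w_k\to w,\ A_k\in\partial X(t_kw_k). \tag{2}$$

Second, let $DX$ be the ordinary Jacobian. The matrix $\nabla X(y)-DX(y)$ has entries $\sum_l\Gamma^i_{jl}(y)X^l(y)$, where $\Gamma^i_{jl}$ are the Christoffel symbols. Since $X(0)=0$,

$$\nabla X(y)-DX(y)\to0\qquad\text{as } y\to0,\ y\notin\Omega. \tag{3}$$

Third, the smooth map $(x,v)\mapsto\exp_x(v)$ sends $(x,0)$ to $x$ and $(0,v)$ to $v$. Its first order expansion at $(0,0)$ is therefore

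$$\exp_x(v)=x+v+o(|x|+|v|). \tag{4}$$

## 3 Convergence of the Newton iteration

**Definition 4.** *A* **nonsmooth Newton iteration** *for $X$ is a sequence $(x_k)$ with*

$$x_{k+1}=\exp_{x_k}(-A_k^{-1}X(x_k)),\qquad A_k\in\partial X(x_k).$$

The idea of the proof is to rescale a Newton step by the distance $t$ from its starting point to $x^*$. Along a subsequence, the rescaled point tends to a unit vector $w$ and the chosen matrix tends to some $A$. Semismoothness forces the rescaled field to tend to $Aw$. The rescaled step then tends to $-w$, which cancels the error.

**Theorem 5.** *Let $X$ be a locally Lipschitz vector field on $M$ with $X(x^*)=0$, and let $X$ be regular and semismooth at $x^*$. Then $x^*$ has a neighborhood $U$ such that, for every $x_0\in U$ and every choice of the $A_k$, the nonsmooth Newton iteration is defined for all $k$, converges to $x^*$, and satisfies*

$$\lim_{k\to\infty}\frac{\operatorname{dist}(x_{k+1},x^*)}{\operatorname{dist}(x_k,x^*)}=0.$$

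*If $x_k=x^*$, the iteration stays there and the quotient is read as $0$.*

**Proof.** We work in the coordinates of Section 2, on a ball where $X$ is Lipschitz.

*Step 1: the Newton step is defined near $0$.* By (3), $\nabla X$ is bounded near $0$ on the dense complement of $\Omega$. Hence $\partial X(x)$ is nonempty for small $x$, and the cluster values of $\nabla X$ at $0$ form a compact set. In finite dimensions the convex hull of a compact set is compact, so $\partial X(0)$ is compact. By regularity, it has a compact convex neighborhood $C$ consisting of invertible matrices, namely its closed $\eta$-neighborhood for small $\eta>0$.

Since $\nabla X$ is bounded and all its cluster values at $0$ are interior to $C$, we have $\nabla X(y)\in C$ for all $y\notin\Omega$ in some open ball $B$ about $0$. Taking limits and convex hulls gives $\partial X(x)\subset C$ for all $x\in B$.

*Step 2: for each $\varepsilon>0$, all sufficiently small $x\in B$ satisfy*

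$$\operatorname{dist}\big(\exp_x(-A^{-1}X(x)),x^*\big)\le\varepsilon|x|\qquad\text{for all }A\in\partial X(x). \tag{5}$$

This is clear for $x=0$. Suppose that, for some $\varepsilon$, it fails at points $y_k=t_kw_k$ with matrices $A_k\in\partial X(y_k)$, where $t_k>0$, $t_k\to0$ and $|w_k|=1$. After passing to a subsequence, $w_k\to w$ and $A_k\to A\in C$. We claim that

$$X(y_k)/t_k\to Aw. \tag{6}$$

By Fubini's theorem in polar coordinates, almost every ray from $0$ meets $\Omega$ in a set of length zero. Choose unit vectors $u_k\to w$ which span such rays. The Lipschitz function $s\mapsto X(su_k)$ vanishes at $0$ and is the integral of its derivative, so

$$\frac{X(t_ku_k)}{t_k}-Aw=\frac1{t_k}\int_0^{t_k}\big(DX(su_k)u_k-Aw\big)\,ds .$$

The norm of the integrand is at least its mean on a set of positive measure. Hence there is $s_k\in(0,t_k)$ with $s_ku_k\notin\Omega$ and

$$\Big|\frac{X(t_ku_k)}{t_k}-Aw\Big|\le|DX(s_ku_k)u_k-Aw|. \tag{7}$$

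Apply (2) to the sequence which alternates between the triples

$$(t_k,\,w_k,\,A_k)\qquad\text{and}\qquad(s_k,\,u_k,\,\nabla X(s_ku_k)).$$

The resulting products converge, and those of the first kind tend to $Aw$. So $\nabla X(s_ku_k)u_k\to Aw$ as well, and by (3) the right side of (7) tends to $0$. The Lipschitz bound gives $|X(t_kw_k)-X(t_ku_k)|/t_k=O(|w_k-u_k|)\to0$, and (6) follows.

By (6), the Newton steps $v_k=-A_k^{-1}X(y_k)$ satisfy $v_k/t_k\to-A^{-1}Aw=-w$. Therefore (4) yields

$$\frac{\exp_{y_k}(v_k)}{t_k}=w_k+\frac{v_k}{t_k}+o(1)\ \longrightarrow\ w-w=0.$$

This contradicts the choice of $y_k$ and $A_k$.

*Step 3: iteration.* Let $U\subset B$ be a ball about $x^*$ on which (5) holds with $\varepsilon=1/2$. Every Newton step from a point of $U$ is defined and at least halves the distance to $x^*$. So the iteration remains in $U$ and converges to $x^*$. For each $\varepsilon>0$, inequality (5) then applies to $x_k$ for all large $k$, which is the asserted rate. □

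The exponential map in the update was used only through (4). Theorem 5 therefore also holds, with the same proof, if the update uses a $C^1$ retraction. By this we mean a $C^1$ map $R\colon TM\to M$ with $R_x(0)=x$ and $dR_x(0)=\mathrm{id}$.

## 4 Examples

Two vector fields on $M=\mathbb R^2$, with points written $x=(a,b)$, explain a step of the proof and a hypothesis of the theorem.

### 4.1 A ray without points of differentiability

Let $X(a,b)=(a+|b|/2,\ b)$. Every generalized derivative has the form

$$\begin{pmatrix}1&c\\0&1\end{pmatrix} \tag{8}$$

with $|c|\le1/2$, and $c=\operatorname{sign}(b)/2$ when $b\ne0$. Thus $X$ is regular at $0$. In (2) we have $A_kw_k=X(w_k)\to X(w)$, so $X$ is also semismooth at $0$. Here $\Omega$ is the whole $a$-axis, along which $DX$ exists nowhere. This is why Step 2 integrates in a nearby direction $u_k$ rather than in the direction $w_k$.

### 4.2 A pointwise Lipschitz field

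Suppose we ask only that $|X(y)-X(x)|\le C_x|y-x|$ for each $x$ and all $y$ near $x$. This is the Euclidean case of the inequality displayed in [2, Section 2]. Consider

$$X(a,b)=\Big(a+g(a,b),\ b+\frac{a^2}{2}\Big),\qquad g(a,b)=\frac{a^5b}{a^6+b^2},\quad g(0,0)=0.$$

The field is smooth, and hence semismooth, away from $0$. Since $|g|\le a^2/2$, it is differentiable at $0$ too, so the pointwise bound holds everywhere.

For $a\neq0$, write $g=a^2\varphi(s)$ with $s=b/a^3$ and $\varphi(s)=s/(1+s^2)$. Then

$$g_a=a\big(2\varphi(s)-3s\varphi'(s)\big),\qquad g_b=\varphi'(s)/a,$$

and both partial derivatives vanish when $a=0$. The functions $\varphi(s)$ and $s\varphi'(s)$ are bounded, so $g_a=O(|a|)$ and $bg_b=O(a^2)$. It follows that $DX(x)x=x+O(|x|^2)$, which gives semismoothness at $0$. It also follows that every finite limit of $DX$ at $0$ has the form (8) for some real $c$, which gives regularity at $0$. Nevertheless,

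$$DX(a,0)=\begin{pmatrix}1&1/a\\a&1\end{pmatrix}$$

is singular for every $a\ne0$. The Newton step is thus undefined at points arbitrarily close to the zero. So the local Lipschitz condition in Theorem 5 cannot be weakened to the pointwise one.
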